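# Estimating Covariate Effects on Functional Connectivity when Signal Strength Varies across Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voxel-level models for resting-state fMRI define functional connectivity (FC) as a correlation between latent regional signals and regress it on participant-level covariates. Existing theory takes the variance parameters to be shared, although signal strength differs between people and may depend on the covariates. We ask how accurately covariate effects can be estimated when each of $N$ participants has their own unknown parameters and the scan length is fixed. We construct an estimating equation that is exactly unbiased under such heterogeneity. It gives root-$N$ Wald inference when connectivity is determined by the covariates and is not near zero. Nevertheless, no method attains the root-$N$ rate uniformly, however narrow the interval of signal strengths. When the spatial noise correlation is known, we determine the exact minimax exponent. It lies in $(1/4,1/2)$ for the deterministic link, and in $(0,1/2)$ when connectivity has a random component. Both exponents come from one extremal problem for rational approximation of the square root, and the second is given by explicit integrals.

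*Keywords:* Attenuation; Incidental parameters; Minimax rate; Rational approximation; Resting-state fMRI.

## 1 Introduction

Functional connectivity between two regions of interest (ROIs) is usually measured by correlating their fMRI time series. Noise attenuates this correlation (Spearman, 1904), and spatially correlated noise is not removed by averaging voxels (Achard et al., 2023). Attenuation matters most when groups are compared. If patients have weaker regional signals than controls, their observed correlations are smaller even when their connectivity is the same.

Voxel-level models address this by separating signal from noise. Liu et al. (2022) fit a mixed model to each participant and justify it as the scan length grows. Zhao, Reich and Hector (2025) regress the latent correlation on covariates and give a root-$N$ limit theorem when all participants share the covariance parameters. In their simulations, coverage deteriorates when these parameters vary. They note that participant-specific values can be used, and they adopt site-specific values in their data analysis. This raises the question of what any method can achieve when the parameters do belong to the individual.

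The question is an incidental parameter problem (Neyman and Scott, 1948). Such problems sometimes admit exact moment conditions (Bonhomme, 2012) and sometimes rule out root-$N$ estimation (Chamberlain, 2010). Dhaene and Weidner (2023) construct approximate moment conditions and leave their optimal bias–variance trade-off open. For affine functionals on convex classes of mixing distributions, the minimax rate is a modulus of continuity (Donoho and Liu, 1991), which Polyanskiy and Wu (2021) evaluate in several problems by duality and complex analysis. Our lower bound uses that duality. Here, however, the class is convex only when the regression coefficient is held fixed. An estimator may weight participants by their unknown signal strength, so the relevant approximants are ratios.

We make three contributions. First, we give an exactly unbiased estimating equation when every covariance parameter is participant-specific. Second, we show that the uniform rate in this model is polynomial and strictly slower than root-$N$. Third, we find its exact exponent when the spatial noise correlation is known. To our knowledge, no minimax rate was previously available for a disattenuated correlation with participant-specific reliabilities. The analysis adapts ideas from rational approximation (Gonchar, 1978; Gonchar and Rakhmanov, 1989) to a problem that constrains the sizes of the numerator and denominator instead of their degrees.

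Section 2 presents the model, the estimators and the main results. Section 3 evaluates the exponents and Section 4 discusses limitations. The proofs are in the Supporting Information.

## 2 Method

### 2.1 Voxel-Level Model with Participant-Specific Parameters

Following Zhao et al. (2025), the signal of participant $i$ at voxel $\mathbf s$ of ROI $k\in\{1,2\}$ and time $t\le T$ is
$$Z_{ikt}(\mathbf s)=a_{ikt}+u_{ikt}(\mathbf s)+e_{ikt}(\mathbf s).\tag{1}$$
Given the participant's parameters, the three terms are independent, centered and Gaussian. Dropping the index $i$:

- The pairs $(a_{1t},a_{2t})$ are independent over time, with variances $\lambda_1^2,\lambda_2^2$ and correlation $\rho$.
- The fields $u_1,u_2$ are independent, with covariances $\sigma_k^2\exp(-\|\mathbf s-\mathbf s'\|/\psi_k)\phi^{|t-t'|}$.
- The errors are independent, with variance $\tau_k^2$.

Write $\theta=(\lambda_k,\sigma_k,\tau_k,\psi_k,\phi)_{k=1,2}$. Its entries are positive, $\phi\le1$, and $\lambda_k^2+\sigma_k^2+\tau_k^2=1$. Signals are scaled to unit empirical variance within each participant and ROI. We treat this step exactly, so the data are the directions $\mathbf Z_{ik}/\|\mathbf Z_{ik}\|$ of the stacked signals.

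The pairs $(\rho_i,\theta_i)$ are independent, with arbitrary laws on $(-1,1)\times\Theta$ for a compact set $\Theta$. These laws may be point masses and may depend on the covariates $\mathbf X_i\in\mathbb R^p$. Put $\mu_i(\beta)=\tanh(\mathbf X_i^\top\beta/2)$. We consider two models:
$$\text{(D)}\quad \rho_i=\mu_i(\beta),\qquad\qquad \text{(R)}\quad \mathbb E(\rho_i\mid\theta_i)=\mu_i(\beta).$$
Model (D) is the logit link of Zhao et al. Model (R) also lets connectivity vary among participants with the same covariates.

Our sharpest result concerns the case in which $\psi_k$ and $\sigma_k^2/\tau_k^2$ are shared and known. The spatial correlation matrix $\mathbf C_k$ of $u_{kt}+e_{kt}$ is then known. Define
$$M_k=\mathbf 1^\top\mathbf C_k^{-1}\mathbf 1,\qquad s_k^2=1+\frac{M_k\lambda_k^2}{1-\lambda_k^2},\qquad \chi_k=\frac{s_k-1}{s_k+1},\qquad \chi=\chi_1\chi_2 .$$
For the generalized least squares average of the voxels, $s_k$ is the ratio of total to noise standard deviation. Thus $\chi\in(0,1)$ measures the joint signal strength of the two ROIs. For $0<\chi_-<\chi_+<1$ and $I=[\chi_-,\chi_+]$, let $\Theta_I$ be the set of parameters in this submodel with $\chi\in I$. Both signal strengths and $\phi$ still vary between participants.

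### 2.2 Proposed Summary Statistics

A cross-ROI product has mean $\rho\lambda_1\lambda_2$, whereas within-ROI moments involve only $\lambda_k^2$. Removing the attenuation therefore requires either squaring the first quantity or taking a square root of the second.

For the second route, call two statistics $(A,B)$ of one participant a **$(\delta,K_A,K_B)$-pair** if, for all $\rho$ and all $\theta\in\Theta$,
$$\mathbb EA=\rho\,w_A(\theta),\qquad \mathbb EB=w_B(\theta)\ge1,\qquad |w_A-w_B|\le\delta w_B,$$
and $\mathbb EA^2\le K_A^2$, $\mathbb EB^2\le K_B^2$.

Conditions C1–C2 in Appendix A are assumed throughout. They require a bounded nondegenerate design, eight time points, and a $2\times2\times2$ cube of voxels in each ROI. For a function on the unit disc $\mathbb D$, $\|\cdot\|$ denotes the supremum norm.

**Proposition 1.**

(a) *There are statistics $A^*,B^*$ with $\mathbb EA^*=\rho^2\,\mathbb EB^*$ for all $(\rho,\theta)$. On $\Theta$, $\mathbb EB^*$ is bounded below by a positive constant, and both statistics have bounded moments of order $9/4$.*

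(b) *There are $q<1$ and $C$ such that a $(Cq^m,C^m,1)$-pair exists for every integer $m\ge1$.*

(c) *If $\Theta\subset\Theta_I$, then for all real polynomials $f,g$ there are statistics with*
$$\mathbb EA=\rho\sqrt\chi\,g(\chi),\qquad \mathbb EB=f(\chi),\qquad \mathbb EA^2\le C\|g\|^2,\qquad \mathbb EB^2\le\|f\|^2,$$
*where $C$ does not depend on $f,g$.*

The identity in (a) does not see the sign of $\rho$, and this cannot be avoided. Call a **signal segment** a set of parameters along which $\lambda_1$ ranges over a nondegenerate closed interval while $\sigma_1^2/\tau_1^2$, $\psi_1$, $\phi$ and the parameters of ROI 2 stay fixed.

**Proposition 2.** *A statistic that has mean zero at connectivity $\rho$ throughout a signal segment also has mean zero at $-\rho$ throughout that segment.*

Reversing $\rho$ is equivalent to reversing the amplitude $\lambda_1$, and the law of the data is analytic in that amplitude. Our lower bounds make this observation quantitative.

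### 2.3 Estimation Framework

**Step 1: Moment inequalities.** A *cell* is the set of participants whose covariates lie in an intersection of at most three half-spaces. Given a $(\delta,K_A,K_B)$-pair and a large constant $L$, retain each $b$ in the coefficient set $\mathcal B$ for which every nonempty cell $H$ satisfies
$$\Big|\sum_{i\in H}\{A_i-\mu_i(b)B_i\}\Big|\le\delta\sum_{i\in H}|\mu_i(b)|B_i+L\sqrt N\Big\{K_A+K_B\max_{i\in H}|\mu_i(b)|\Big\}.\tag2$$
Under (D), also require
$$\Big|\sum_{i\in H}\{A_i^*-\mu_i(b)^2B_i^*\}\Big|\le L\sqrt N.\tag3$$
Let $\widehat\beta$ be any retained value, or zero if there is none. Appendix E specifies the pair.

**Step 2: Refinement under (D).** With $\dot\mu_i$ denoting the gradient, let $\widetilde\beta$ be the root nearest to $\widehat\beta$ of
$$\sum_{i=1}^N\mu_i(b)\dot\mu_i(b)\{A_i^*-\mu_i(b)^2B_i^*\}=0.\tag4$$

### 2.4 Asymptotic Properties

Let $\mathcal R_N^{D}(\Theta)$ be the infimum of the radii $R$ for which some estimator lies within $R$ of $\beta$ with probability at least $0.95$, under every $\beta\in\mathcal B$ and every law allowed by (D). Define $\mathcal R_N^{R}(\Theta)$ in the same way for (R).

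**Theorem 1.** *Let all covariance parameters be participant-specific, and suppose that $\Theta$ contains a signal segment. There is $\varepsilon>0$ such that, for large $N$,*
$$N^{-1/2+\varepsilon}\le\mathcal R_N^{D}(\Theta)\le N^{-1/4-\varepsilon},\qquad N^{-1/2+\varepsilon}\le\mathcal R_N^{R}(\Theta)\le N^{-\varepsilon}.$$

To state the exact exponents, let $J=(-1,0]$. For $r\ge0$, call a pair $(U,V)$ of nonnegative superharmonic functions on $\mathbb D$ **$r$-admissible** if
$$U\ge V+1+r\ \text{ on } I,\qquad V\ge U-r\ \text{ on } J.\tag5$$
Let $v(r)$ be the infimum of $\sup_IV$ over these pairs.

**Theorem 2 (Exact minimax exponents).** *The equation $v(r)=2r$ has a unique root $r_*$. Put*
$$\kappa_R=\frac1{2+v(0)},\qquad \kappa_D=\frac{1+r_*}{2+4r_*}.$$
*For either model $\bullet\in\{D,R\}$ and every $\varepsilon>0$:*

(a) *For every compact $\Theta\subset\Theta_I$, $\mathcal R_N^\bullet(\Theta)\le N^{-\kappa_\bullet+\varepsilon}$ for large $N$, and Step 1 attains this bound.*

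(b) *For some compact $\Theta\subset\Theta_I$, $\mathcal R_N^\bullet(\Theta)\ge N^{-\kappa_\bullet-\varepsilon}$ for large $N$.*

*Moreover $v(0)/3\le r_*\le v(0)/2$. With $\Lambda=\Lambda(y)=2y/(1-y^2)$, $y_\pm=\sqrt{\chi_\pm}$ and $\Lambda_\pm=\Lambda(y_\pm)$,*
$$v(0)=\frac{2\displaystyle\int_{\Lambda_-}^{\Lambda_+}\log\frac{1+y_-y}{y_-+y}\;w(\Lambda)\,d\Lambda}{\pi\displaystyle\int_0^{\Lambda_-}w(\Lambda)\,d\Lambda},\qquad w(\Lambda)=\big|(\Lambda^2-\Lambda_-^2)(\Lambda_+^2-\Lambda^2)\big|^{-1/2}.\tag6$$

The lower bounds hold for each coordinate of $\beta$ separately. As $\chi_-\to0$, formula (6) diverges, so $\kappa_R\to0$ and $\kappa_D\to1/4$. The exponents $0$ and $1/4$ in Theorem 1 therefore cannot be raised uniformly over compact sets $\Theta$.

Under (D), the loss is confined to weak connections. Condition C3 excludes them. In a two-group comparison it says that connectivity is nonzero in both groups.

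**Theorem 3 (Asymptotic normality of $\widetilde\beta$).** *Assume (D) and C3, with all covariance parameters participant-specific. Run Step 1 as for Theorem 1, with $L=\log N$. If $\widehat{\mathbf V}$ is the sandwich variance estimator for (4), then*
$$\widehat{\mathbf V}^{-1/2}(\widetilde\beta-\beta)\xrightarrow{d}\mathcal N(0,\mathrm{Id}_p).$$

## 3 Numerical Illustration

Table 1 evaluates (6) by quadrature in the limit $\chi_+\to1$, where only a lower bound on signal strength is assumed. Its third column is the reliability $1-s_k^{-2}$ of two equally reliable ROIs with $\chi=\chi_-$. The last column uses the bounds on $r_*$.

*Table 1. Minimax exponents. The parametric value is 0.5.*

| $\Lambda_-$ | $\chi_-$ | Reliability | $v(0)$ | $\kappa_R$ | Interval containing $\kappa_D$ |
|---|---|---|---|---|---|
| 1.0 | 0.172 | 0.83 | 0.24 | 0.45 | [0.45, 0.47] |
| 0.5 | 0.056 | 0.62 | 0.62 | 0.38 | [0.40, 0.43] |
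| 0.1 | 0.0025 | 0.18 | 2.43 | 0.23 | [0.32, 0.35] |

Narrowing the range of signal strengths restores the parametric exponent only slowly. As $\chi_+\downarrow\chi_-$, the numerator of (6) has a positive limit and the denominator diverges logarithmically.

## 4 Discussion

Participant-specific covariance parameters can be eliminated exactly, but only through an equation that is blind to the sign of connectivity. Such an equation degenerates at zero and does not determine a mean connectivity. In both situations a square root must be approximated, and the cost of doing so sets the rate.

The results have four limitations.

1. The exact exponents require a known spatial noise correlation. Without it we have the lower bounds and Theorem 1.
2. The exponent $\kappa_D$ is characterized by (5), but we have only brackets for it in closed form.
3. The scan length is fixed, and the constants depend on it. We have not determined how large $N$ must be for the loss to become visible in long scans.
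4. The statistics use at most eight time points and were designed to establish rates. A practical version would average them over time windows and voxel cubes. We have not studied finite-sample performance.

# Supporting Information

## A Regularity Conditions

**C1.** The covariates are nonrandom and bounded, with first coordinate $1$. The smallest eigenvalue of $N^{-1}\sum_i\mathbf X_i\mathbf X_i^\top$ is bounded away from zero. The set $\mathcal B$ is a closed ball of positive radius centered at $0$.

**C2.** The voxels and $T\ge8$ are fixed, each ROI contains the eight vertices of a cube, and $\Theta$ is compact.

**C3** (Theorem 3 only). The vector $\beta$ is fixed, and the smallest eigenvalue of $N^{-1}\sum_i(\mathbf X_i^\top\beta)^2\mathbf X_i\mathbf X_i^\top$ is bounded away from zero.

Positive constants $c,C$ may change between lines. On $\Theta$, the covariance matrix of (1) has eigenvalues in $[c,C]$. Its Gaussian density therefore lies between constant multiples of two fixed isotropic Gaussian densities. We call this the *density comparison*.

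## B Proof of Proposition 1

Each statistic below is unchanged by positive rescaling of either ROI, so its expectation can be computed from (1).

**(A) Product identities.** Let $y_{kt}$ be the average of ROI $k$ at time $t$. Let $h_1$ be an even function of ROI 1 at times $1,2$, and $h_2$ an even function of ROI 2 at times $5,6$. Put $S_k=y_{k3}y_{k4}h_k$, and let $S_2'$ be $S_2$ with all times increased by two. For the functions used below,
$$\begin{aligned}\mathbb E(h_1h_2)&=\mathbb Eh_1\,\mathbb Eh_2,\\ \mathbb E(y_{13}y_{23}h_1h_2)&=\rho\lambda_1\lambda_2\,\mathbb Eh_1\,\mathbb Eh_2,\\ \mathbb E\{S_1(S_2-S_2')\}&=\rho^2\lambda_1^2\lambda_2^2\,\mathbb Eh_1\,\mathbb Eh_2.\end{aligned}\tag7$$
To see this, condition on the regional signals at times $3,4$. These are independent of $(h_1,h_2)$, and the factors from the two ROIs are conditionally independent. By symmetry, $\mathbb E\{(y_{kt}-a_{kt})h_k\}=0$. The conditional means of $y_{k3}h_k$ and $S_k$ are thus $a_{k3}\mathbb Eh_k$ and $a_{k3}a_{k4}\mathbb Eh_k+\mathbb ES_k$. Finally, $S_2'$ is independent of $S_1$ and has the same mean as $S_2$. This gives (7).

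**(B) The exact equation.** Apply the orthonormal Walsh–Hadamard transform to the 16 values of one cube at two consecutive times. Label a coefficient $j\pm$ if it is a difference along $j$ spatial axes and a sum ($+$) or difference ($-$) in time. By reflection symmetry, the coefficients are independent. There are $\binom3j$ of type $j\pm$, each with variance
$$\omega_{j\pm}=8\lambda^2\,1(j=0)+\sigma^2\gamma_j(1\pm\phi)+\tau^2.$$
Here the $\gamma_j$ are the eigenvalues of the cube's spatial correlation matrix. The difference $\gamma_1-\gamma_3$ is four times the difference between the edge and face-diagonal correlations, so it is positive.

Choose one coefficient $\xi_{j\pm}$ of each type with $j=0,1,3$, and let $\varrho$ be the norm of the other ten. Put
$$F=\tfrac1{16}\big\{(\xi_{0-}^2-\xi_{1-}^2)(\xi_{1+}^2-\xi_{3+}^2)-(\xi_{0+}^2-\xi_{1+}^2)(\xi_{1-}^2-\xi_{3-}^2)\big\},$$
$$G=\tfrac12(\xi_{1+}^2-\xi_{3+}^2-\xi_{1-}^2+\xi_{3-}^2).$$
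Independence gives $\mathbb EG=\phi\sigma^2(\gamma_1-\gamma_3)>0$ and $\mathbb EF=\lambda^2\mathbb EG$. Define $A^*=S_1(S_2-S_2')$ with $h_k=G_k/\varrho_k^4$, and $B^*=F_1F_2/(\varrho_1\varrho_2)^4$. Then (7) gives $\mathbb EA^*=\rho^2\mathbb EB^*$. The bounds in (a) follow from compactness and the density comparison, since $\varrho^{-9}$ is locally integrable in ten dimensions.

**(C) Approximate pairs in the full model.** Let $\xi,\xi'$ be independent centered normals whose standard deviations have ratio $s$. Put $\zeta=(\xi+\mathrm i\xi')/(\xi-\mathrm i\xi')$. This is an even function of modulus one, and
$$\mathbb E\zeta^j=\{(s-1)/(s+1)\}^j,\qquad j\ge0.\tag8$$
Indeed, $\xi'/\xi$ is Cauchy, and (8) is Poisson's formula (McCullagh, 1996).

Form six disjoint pairs of coefficients, of types
$$(0+,1+),\ (3+,1+),\ (2+,1+),\ (0-,1-),\ (3-,1-),\ (2+,1-).$$
Let $\boldsymbol\zeta$ collect their variables $\zeta$, and put $\mathbf t=\mathbb E\boldsymbol\zeta$. All ratios among $\omega_{0\pm},\omega_{1\pm},\omega_{3\pm},\omega_{2+}$ are rational functions of $\mathbf t$. With $\alpha=(\omega_{1-}-\omega_{3-})/(\omega_{1+}-\omega_{3+})<1$,
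$$\omega_{2-}=\omega_{1-}+\alpha(\omega_{2+}-\omega_{1+}),\qquad 8(1-\alpha)\lambda^2=\omega_{0-}-\omega_{1-}-\alpha(\omega_{0+}-\omega_{1+}).$$
Thus $\lambda^2/\omega_{2-}=P(\mathbf t)/Q(\mathbf t)$ for polynomials that do not vanish on the compact range of $\mathbf t$, and $\omega_{2-}^{1/2}/\lambda=Q^2(PQ^3)^{-1/2}$.

Expand the last factor as a binomial series in $1-PQ^3/C_0$, where $C_0>\max PQ^3$, and keep $m$ terms. This gives a polynomial $P_m$ that is bounded by $C^m$ on the unit polydisc and approximates $\omega_{2-}^{1/2}/\lambda$ with relative error $Cq^m$.

Now let $\varrho$ be the norm of the three coefficients of type $2-$, so that $\mathbb E\varrho^{-1}=(2/\pi)^{1/2}\omega_{2-}^{-1/2}$. By (8), $h=(\pi/2)^{1/2}\varrho^{-1}\operatorname{Re}P_m(\boldsymbol\zeta)$ has mean $\lambda^{-1}\{1+O(q^m)\}$. Take $A=y_{13}y_{23}h_1h_2$ and $B=1$. Since $\varrho^{-2}$ is locally integrable in three dimensions, (7) and the density comparison prove (b).

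**(D) Known spatial correlation.** Whiten ROI 1 at time 1 and ROI 2 at time 5 by $\mathbf C_k^{-1/2}$, and rotate $\mathbf C_k^{-1/2}\mathbf 1$ onto the first axis. The coordinates are independent. The first has variance $(1-\lambda_k^2)s_k^2$ and the others have variance $1-\lambda_k^2$. Form $\zeta_k$ from the first two, and let $\varrho_k$ be the norm of the next three. Set
$$A=\frac\pi8\sqrt{M_1M_2}\,\frac{y_{13}y_{23}}{\varrho_1\varrho_2}\operatorname{Re}\{(1-\zeta_1)(1-\zeta_2)g(\zeta_1\zeta_2)\},\qquad B=\operatorname{Re}f(\zeta_1\zeta_2).$$
Part (c) follows from (7), (8), the density comparison and $(s_k^2-1)^{1/2}=2\sqrt{\chi_k}/(1-\chi_k)$. ∎

## C Proof of Proposition 2

Along a signal segment put $l=\lambda_1/(1-\lambda_1^2)^{1/2}$. Let $p(\rho,l)$ be the density of one participant's data with respect to the uniform probability on the product of two spheres.

**Lemma 1.** *The density extends to a positive function for all real $l$, with $p(\rho,-l)=p(-\rho,l)$. It has a holomorphic extension, bounded together with its first two $\rho$-derivatives, in each of these cases:*

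(a) *in $l$, on a sufficiently thin ellipse around any $[-l_0,l_0]$, for $|\rho|\le1$;*

(b) *in $x$, where $l=2x/\{\sqrt{M_1}(1-x^2)\}$, on $|x|^2<R$ for any given $R<1$, provided $|\rho|$ and $\phi$ are small enough.*

*Proof.* Divide ROI 1 by $(1-\lambda_1^2)^{1/2}$. The joint covariance $\Sigma$ is then affine in $(l^2,\rho l)$ and positive definite for real $l$, which gives the symmetry. Let $d_k$ be the dimension of $\mathbf Z_k$. For unit vectors $\mathbf w_1,\mathbf w_2$, put $q_{jk}=\mathbf w_j^\top(\Sigma^{-1})_{jk}\mathbf w_k$. In polar coordinates,
$$p\propto(\det\Sigma)^{-1/2}q_{11}^{-d_1/2}q_{22}^{-d_2/2}\;\Xi\big(q_{12}/\sqrt{q_{11}q_{22}}\big),$$
$$\Xi(z)=\int_0^\infty\!\!\int_0^\infty t_1^{d_1-1}t_2^{d_2-1}e^{-(t_1^2+2zt_1t_2+t_2^2)/2}\,dt_1dt_2.$$
The function $\Xi$ is holomorphic on $\mathbb D$. It therefore suffices that $\det\Sigma\ne0$ and $|q_{12}|^2<|q_{11}q_{22}|$ on the closure of the simply connected domain in question, for all $\mathbf w_1,\mathbf w_2$. These conditions are open and hold for real $l$, which proves (a).

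For (b), first take $\rho=\phi=0$. The number $s=(1+x^2)/(1-x^2)$ has positive real part, so $s^{-2}\notin(-\infty,0]$. Now $\det\Sigma\propto s^{2T}$, $q_{12}=0$ and $q_{22}>0$. Also $q_{11}=\alpha+\alpha's^{-2}$ with $\alpha,\alpha'\ge0$ not both zero, so $q_{11}\ne0$. By compactness, the conditions persist for small $\rho$ and $\phi$. ∎

By Lemma 1(a), the mean of an integrable statistic is real analytic in $l\in\mathbb R$. If it vanishes on an interval, it vanishes on the reflected interval. This proves Proposition 2. ∎

## D The Approximation Problem

Write $G^\nu(z)=\int\log|(1-\bar yz)/(z-y)|\,d\nu(y)$ for the Green potential of $\nu$ in $\mathbb D$. We use four standard facts.

**P1.** A sequence of superharmonic functions that is locally bounded below, and does not tend locally uniformly to $+\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a superharmonic $V$. Along it, $\liminf V_m\ge V$ pointwise (Hörmander, 1990, Theorem 4.1.9). Convergence is locally uniform where the $V_m$ are harmonic. It also holds in $L^1$ of each compact segment, by the local Riesz representation and the continuity of $y\mapsto\log|\cdot-y|$ into that space.

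**P2.** At each point, a superharmonic function is the limit of its averages over shrinking segments issuing from that point. This follows from the same representation by dominated convergence, or by lower semicontinuity where the function is infinite. An inequality as in (5) that holds almost everywhere on a segment therefore holds everywhere on it.

**P3.** Let $U\ge0$ be superharmonic, $r\ge0$, and $S\in\{I,J\}$. There is a least nonnegative superharmonic function that majorizes $U-r$ on $S$, namely the regularized reduced function. It is harmonic off $S$, and it is a Green potential if $S=I$ or if $U$ is a potential (Armitage and Gardiner, 2001, Chapter 5; P2 removes the exceptional polar set).

**P4.** For a finite measure $\nu$ on $S$, choose finite Blaschke products $W_m$ with zeros in $S$ whose counting measures, divided by $m$, converge weakly to $\nu$. Then $-m^{-1}\log|W_m|\to G^\nu$ uniformly on compact subsets of $\overline{\mathbb D}\setminus\overline S$. By lower semicontinuity of the kernel, $\liminf\{-m^{-1}\log|W_m(z_m)|\}\ge G^\nu(z)$ whenever $z_m\to z\in\mathbb D$.

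**Lemma 2.** *Formula (6) holds, and $v(r)=2r$ has a unique root, which lies in $[v(0)/3,v(0)/2]$. The infimum defining $v(r)$ is attained.*

*Proof.* Let $\nu$ be the measure $w(\Lambda)d\Lambda/(\pi\int_0^{\Lambda_-}w)$ on $[\Lambda_-,\Lambda_+]$, transported to $y\in[y_-,y_+]$. Put $P=G^\nu$. Direct calculation gives
$$P(x)-P(-x)=\int\log\left|\frac{\Lambda(x)+\Lambda(y)}{\Lambda(x)-\Lambda(y)}\right|d\nu(y).$$
This is nonnegative for $\operatorname{Re}x\ge0$ and zero on the imaginary axis. Its derivative in the real variable $\Lambda(x)$ is the Stieltjes transform of an arcsine law in $\Lambda^2$. That derivative equals $w/\int_0^{\Lambda_-}w$ on $(0,\Lambda_-)$ and zero on $(\Lambda_-,\Lambda_+)$. Hence $P(x)-P(-x)=1$ on $[y_-,y_+]$.

Define $U(x^2)=P(x)+P(-x)$ and $V(x^2)=2\min\{P(x),P(-x)\}$. These functions are continuous and superharmonic, vanish on the circle, and satisfy (5) with equality for $r=0$. They are harmonic off $I$ and off $J$, respectively.

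Let $(U',V')$ be any $0$-admissible pair. Let $q<1$ be the maximum over $J$ of the harmonic measure of $I$ in $\mathbb D\setminus I$. The maximum principle and (5) give
$$\sup_{\mathbb D}(V-V')^+\le\sup_J(U-U')^+\le q\sup_I(U-U')^+\le q\sup_{\mathbb D}(V-V')^+.$$
Thus $V'\ge V$, and $v(0)=\max_IV=2P(-y_-)$, which is (6).

If $(U,V)$ is $r$-admissible and $h>0$, then $(U+h,V)$ is $(r+h)$-admissible. If $(U,V)$ is $(r+h)$-admissible, then $(U,V+h)$ is $r$-admissible. So $v(r)-h\le v(r+h)\le v(r)$, which gives the claims about the root. Attainment follows from P1 and P2. ∎

**Lemma 3.** *Fix $r\ge0$. Consider sequences $f_m,g_m$, holomorphic on $\mathbb D$ with real Taylor coefficients, such that*
$$\|f_m\|\le e^{o(m)},\qquad\|g_m\|\le e^{-mr+o(m)},\qquad|f_m-\sqrt z\,g_m|\le e^{-m+o(m)}|g_m|\ \text{ on }I.\tag9$$

(a) *Every such sequence has $\min_I|g_m|\le\exp[-m\{r+v(r)/2\}+o(m)]$.*

(b) *Some such sequence of polynomials has $\min_Ig_m\ge\exp[-m\{r+v(r)/2\}-o(m)]$.*

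Both parts use a classical device for Markov functions (Gonchar, 1978): the remainder multiplied by the denominator has a jump of constant sign across the cut.

*Proof of (a).* We may restrict to a subsequence on which $m^{-1}\log\min_I|g_m|$ has a finite limit. Dropping the index, put $H=(f-\sqrt z\,g)g$ on $\mathbb D\setminus J$. Its upper boundary value on $J$ is
$$H_+(t)=f(t)g(t)-\mathrm i\sqrt{|t|}\,g(t)^2.$$
Away from $0$ and the zeros of $g$, let $\vartheta=-\pi^{-1}\arg H_+\in(0,1)$. Define
$$M(z)=\exp\int_{-1}^0\frac{\vartheta(t)}{t-z}\,dt,\qquad h=HM.$$
Since $\arg M_+=\pi\vartheta$, the function $h$ has real boundary values. It extends across $J$ by reflection, except possibly at those isolated points.

At a zero $t_0<0$ of $g$, the function $\vartheta$ is piecewise smooth with a jump of size at most one. Thus $M=O(|z-t_0|^{-1})$, while $H=O(|z-t_0|)$. At $0$, $\vartheta$ is Hölder continuous from the left, so $M=O(|z|^{\vartheta(0-)})$. All the singularities are therefore removable, and $h$ is holomorphic on $\mathbb D$.

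Because $0\le\vartheta\le1$, the function $\log|M|$ is bounded uniformly in $m$ on $I$ and in $L^1(\mathbb D)$. Its boundary value is bounded in $L^2(J)$, by boundedness of the Hilbert transform. Consider the superharmonic functions
$$U_m=-m^{-1}\log|h|-r,\qquad V_m=-2m^{-1}\log|g|-2r.$$
By (9), $V_m\ge-o(1)$ and $|H|\le e^{-mr+o(m)}$. The mean value inequality then gives $U_m\ge-o(1)$ locally uniformly. On $I$, (9) gives $U_m\ge V_m+1+r-o(1)$. On $J$, the bound $|H_+|\ge\sqrt{|t|}\,g^2$ gives $U_m\le V_m+r$ up to an error that vanishes in $L^1(J)$.

The $V_m$ are bounded on $I$, so P1 applies to them. The inequality on $J$ then shows that it applies to the $U_m$. By P2, a subsequential limit $(U,V)$ is $r$-admissible. Hence $\liminf\sup_IV_m\ge\sup_IV\ge v(r)$, which is (a).

*Proof of (b).* Take an optimal admissible pair. By P3, we may first lower $U$ to a potential $G^\nu$ with $\nu$ finite on $I$. We may then lower $V$ to the least nonnegative superharmonic majorant of $U-r$ on $J$. The pair remains optimal, and $V=G^{\nu'}$ with $\nu'$ on $J$. The measure $\nu'$ is finite, as one sees by averaging $V\le U$ over circles approaching the boundary.

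Put $z_0=\chi_-$. Take $W=W_m$ from P4 for $\nu$, add one zero at $z_0$, and choose the sign so that $W>0$ on $J$. On the Hardy space $H^2$ define
$$\|g\|_m^2=e^{2mr}\int_{|t|=1}|g|^2\frac{|dt|}{2\pi}+\frac{e^{mr}}\pi\int_J\frac{|g|^2\sqrt{|t|}}{W}\,dt.$$
By the Fejér–Riesz inequality, this norm is equivalent to the usual one. Let $g=g_m$ be the normalized reproducing kernel at $z_0$. It maximizes $|g(z_0)|$ on the unit ball, has real coefficients, and satisfies
$$\langle\varphi,g\rangle_m=\varphi(z_0)/g(z_0),\qquad\varphi\in H^2,\tag{10}$$
with $g(z_0)>0$.

**(A) Size of $g$ on $I$.** Let $b_y$ be the Blaschke factor with zero $y$. For $y$ in a fixed complex neighborhood of $I$, we have $|b_y(z_0)|<\inf_J|b_y|$. If $g(y)=0$ there, then $g\,b_y(z_0)/b_y$ has the same value at $z_0$ and a smaller norm. So $g$ has no zeros near $I$.

Apply P4 to $\nu'/2$, and multiply the resulting Blaschke products by $e^{-mr}$. Their norms are at most $e^{o(m)}$, because $V\ge U-r$ on $J$ and $U$ is continuous on $\overline J$ with $U(-1)=0$. With $V_m=-2m^{-1}\log|g_m|-2r$, extremality gives $\limsup V_m(z_0)\le V(z_0)$.

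Let $V'$ be any subsequential limit of $V_m$ given by P1. The circle term of $\|g_m\|_m=1$ gives $V'\ge0$. The other term, with P2, gives $V'\ge U-r$ on $J$. Therefore $V'\ge V$, with equality at $z_0$. The minimum principle gives $V'=V$ off $J$. Since the $V_m$ are harmonic near $I$, uniformly on $I$,
$$g_m=\exp\{-m(r+V/2)+o(m)\}.\tag{11}$$

**(B) Construction of $f$.** Define
$$D(z)=\frac1\pi\int_J\frac{g(t)\sqrt{|t|}}{W(t)(t-z)}\,dt-\frac{e^{-mr}}{g(z_0)(z_0-z)},\qquad f=\sqrt z\,g-WD.$$
The jumps across $J$ cancel by the Plemelj formula, and $W$ removes the pole. Thus $f$ is holomorphic on $\mathbb D$, with real coefficients.

Taking $\varphi(t)=1/(t-z)$ in (10) gives $D(z)=e^{mr}g(1/z)/z$ for $|z|>1$. Hence $|f|\le(1+e^{mr})|g|$ almost everywhere on the circle. By Cauchy–Schwarz, the integral in $D$ is $O(|\operatorname{Im}z|^{-1/2})$ for each $m$, so $f\in H^1$. It follows that $\|f\|_{H^2}\le2$, and we also have $\|g\|_{H^2}\le e^{-mr}$.

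For $z\in I\setminus\{z_0\}$, take $\varphi(t)=\{g(t)-g(z)\}/(t-z)$ in (10). The function $\overline{g(t)}/(t-z)$ has mean zero on the circle, so
$$g(z)D(z)=e^{-mr}\left\{\int\frac{d\Pi(t)}{t-z}-\frac1{z_0-z}\right\}.$$
Here $\Pi$ is the probability measure on the circle and $J$ given by the integrands of $\|g\|_m^2$. Therefore, on $I$,
$$\frac{|f-\sqrt z\,g|}{g}\le\frac{Ce^{-mr}|W(z)|}{|z-z_0|\,g(z)^2}\le e^{-m+o(m)}.$$
The last step uses (11), P4, the continuity of $V$ on $I$, and $U\ge V+1+r$.

Finally, replace $f$ and $g$ by their Taylor polynomials of degree $C_1m$. For large $C_1$, the change on $I$ is negligible in both estimates. The supremum norms are at most $(C_1m+1)^{1/2}$ times the $H^2$ norms, which gives (9). ∎

## E Proofs of Theorems 1 and 2

**(A) Error of Step 1.** Intersections of at most four half-spaces form a Vapnik–Chervonenkis class. For independent variables $S_i$, symmetrization and the entropy bound give
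$$\mathbb E\sup_{H'}\Big|\sum_{i\in H'}(S_i-\mathbb ES_i)\Big|\le C\Big(\sum_i\mathbb ES_i^2\Big)^{1/2}$$
over this class (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Each of $\mu_i(b)$, $|\mu_i(b)|$ and $\mu_i(b)^2$ is an integral over levels of signed half-space indicators. The bound therefore controls the centered sums in (2) and (3) simultaneously in $b$ and $H$, with the factor $\max_H|\mu_i(b)|$ for the terms containing $B_i$.

Put $w_i=\mathbb EB_i\ge1$, $\mu_i=\mu_i(\beta)$ and $\mu_i'=\mu_i(b)$. In both models, $|\mathbb E(A_i-\mu_iB_i)|\le\delta|\mu_i|w_i$. Hence, with probability at least $1-C/L$, the true $\beta$ is retained, and each retained $b$ satisfies the required inequalities with the statistics replaced by their means and $L$ by $2L$. On any cell where $\mu_i'-\mu_i$ has constant sign, this gives
$$\sum_{i\in H}w_i\{|\mu_i'-\mu_i|-\delta|\mu_i|-\delta|\mu_i'|\}\le2L\sqrt N\,\big(K_A+K_B\max_H|\mu_i'|\big).\tag{12}$$

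Let $d=\|b-\beta\|$. By C1, some half-space contains at least $cN$ participants, on whom $\mu_i'-\mu_i$ has constant sign and size at least $cd$. Applying (12) there gives
$$d\le C\{\delta+(K_A+K_B)N^{-1/2}\}.\tag{13}$$

Under (D), fix $t>0$. Split this half-space according to whether $\mathbf X_i^\top(b+\beta)$ is above $t$, below $-t$, or in $[-t,t]$. One of the three cells has at least $cN/3$ members.

- In either of the first two, $\mu_i'^2-\mu_i^2$ has constant sign and size at least $ctd$. Then (3) gives $d\le C/(t\sqrt N)$.
- In the third, $|\mu_i|+|\mu_i'|\le C(t+d)$, and we apply (12).

If $\delta+K_BN^{-1/2}\to0$, the terms containing $d$ can be absorbed, leaving
$$d\le C\big\{t(\delta+K_BN^{-1/2})+(K_A+t^{-1})N^{-1/2}\big\}.\tag{14}$$

**(B) Upper bounds.** For Theorem 1, use Proposition 1(b) with $m$ a small multiple of $\log N$. Then $K_A\le N^{1/8}$ and $\delta\le N^{-4\varepsilon}$ for some $0<\varepsilon<1/16$. Apply (13), and apply (14) with $t=N^{-1/4+2\varepsilon}$.

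For Theorem 2(a), insert the polynomials of Lemma 3(b) into Proposition 1(c), and rescale so that $w_B\ge1$. This gives a pair with
$$\delta=e^{-m+o(m)},\qquad K_A=e^{mv(r)/2+o(m)},\qquad K_B=e^{m\{r+v(r)/2\}+o(m)}.$$
Under (R), take $r=0$ and $m\sim\log N/\{2+v(0)\}$ in (13). Under (D), take $r=r_*$, $t=e^{-mr_*}$ and $m\sim\log N/(2+4r_*)$ in (14). The bounds are $N^{-\kappa_R+o(1)}$ and $N^{-\kappa_D+o(1)}$.

**(C) Nearly indistinguishable mixtures.** Use either case of Lemma 1, with a signal segment inside its domain. Map that domain conformally onto $\mathbb D$ by an odd map that is real and increasing on the real axis. Write $p_{\rho,x}$ for the density in the new variable. Then $p_{\rho,-x}=p_{-\rho,x}$, and the segment becomes $\{x>0:x^2\in I'\}$ for an interval $I'\subset(0,1)$. Let $v'$ be the function $v$ for $I'$.

Fix $r\ge0$ and a small $\rho_0>0$. Let $\rho=\rho_0e^{-mr}$ and $0\le\eta\le e^{-m}$. Let $\Delta$ be the $L^2$ distance between the mixtures of $p_{\rho,x}$ and the mixtures of $(1-\eta)p_{\rho,x}+\eta p_{-\rho,x}$, with $x$ ranging over the segment. Both sets are compact and convex. We claim that, uniformly in $\eta$,
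$$\Delta\le\exp[-m\{1+r+v'(r)/2\}+o(m)].\tag{15}$$

If $\Delta>0$, separation gives a real $\Phi$ of unit norm and a bounded constant $c_0$ such that $F(x)=\langle p_{\rho,x},\Phi\rangle-c_0$ satisfies
$$F(x)\ge0,\qquad(1-\eta)F(x)+\eta F(-x)\le-\Delta$$
on the segment. Write $F(x)=f(x^2)-xg(x^2)$. Lemma 1 and the maximum principle give $\|f\|\le C$ and $\|g\|\le C\rho$. The two inequalities give
$$|f(z)-\sqrt z\,g(z)|+\Delta\le2e^{-m}|g(z)|,\qquad z\in I'.$$
Thus (9) holds on $I'$, and $\min_{I'}|g|\ge e^m\Delta/2$. Lemma 3(a), applied along any sequence $\eta=\eta_m$, proves (15).

**(D) Lower bounds.** Fix a coordinate $j$ and a constant $C_X\ge\sup_i|X_{ij}|$. Choose $\beta=(\beta_1,0,\dots,0)$ with $\mu_i(\beta)=\rho$, and put
$$\beta'=\beta-c\rho e^{-m}(C_X\mathbf e_1+\mathbf e_j).$$
For small $c$ and $\rho_0$, both vectors lie in $\mathcal B$, and $\mu_i(\beta')=(1-2\eta_i)\rho$ with $0\le\eta_i\le e^{-m}$. Their $j$th coordinates differ by a constant multiple of $e^{-m(1+r)}$.

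Under $\beta$ and $\beta'$, draw $\theta_i$ from the two mixing laws that attain $\Delta$ for $\eta_i$. Under $\beta$, set $\rho_i=\rho$. Under $\beta'$, proceed as follows.

- In (R), set $\rho_i=-\rho$ with probability $\eta_i$ and $\rho_i=\rho$ otherwise, independently of $\theta_i$.
- In (D), set $\rho_i=(1-2\eta_i)\rho$. By Taylor's theorem, the density differs from that in the preceding case by at most $C\eta_i\rho^2\le Ce^{-m(1+2r)}$.

All these densities are bounded below. The squared Hellinger distance between the two experiments is therefore at most $CN$ times the largest squared $L^2$ distance for one participant. When it tends to zero, $\mathcal R_N\ge|\beta_j-\beta_j'|/2$ for large $N$.

Take $r=0$ in (R), and let $m/\log N$ slightly exceed the value needed for this distance to vanish. For every $\varepsilon>0$ we obtain $\mathcal R_N^\bullet\ge N^{-\kappa_\bullet'-\varepsilon}$, where
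$$\kappa_R'=\frac1{2+v'(0)},\qquad\kappa_D'=\frac{1+r}{2+2r+\min\{2r,v'(r)\}}.\tag{16}$$

For Theorem 1, use Lemma 1(a). By (6), $v'(0)>0$. With $r$ equal to the root of $v'(r)=2r$, both exponents in (16) are below $1/2$.

For Theorem 2(b), take $R\in(\sqrt{\chi_+},1)$. Fix $\chi_2=R$ and a small $\phi>0$, and let $\chi_1$ range over $I/R$. This signal segment is a compact subset of $\Theta_I$. Lemma 1(b) applies, with $I'=I/R^2$.

After rescaling, an admissible pair for $I'$ satisfies (5) for $I$ within the disc $|z|<R^2$. By P1, P2 and a diagonal argument, $\liminf_{R\to1}v'(r)\ge v(r)$. Take $r=r_*$ for (D), and let $R$ be close to one in (16). This proves (b), and Lemma 2 gives the remaining assertions. ∎

## F Proof of Theorem 3

With $L=\log N$, the event in Appendix E(A) has probability tending to one, and (13) changes by at most a logarithmic factor. Hence $\widehat\beta$ is consistent.

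At $\beta$, the summands of (4) are independent and centered, with bounded moments of order $9/4$. The statistics $A^*$ and $B^*$ are linearly independent functions. By the density comparison, $\mathbb E(A^*-\rho^2B^*)^2$ is therefore bounded away from zero. Under C3, the average covariance of the summands has eigenvalues in $[c,C]$, and Lyapunov's central limit theorem applies.

The expected derivative of the averaged equation at $\beta$ is
$$-\frac2N\sum_i\mu_i^2\,\dot\mu_i\dot\mu_i^\top\,\mathbb EB_i^*,$$
which is uniformly negative definite by C3. The first two derivatives of each summand are bounded by $C(|A_i^*|+|B_i^*|)$. With probability tending to one, (4) therefore has exactly one root in a sufficiently small fixed ball around $\beta$, at distance $O_p(N^{-1/2})$ from $\beta$. By consistency of $\widehat\beta$, that root is $\widetilde\beta$.

A Taylor expansion gives its normal limit. The same moment and derivative bounds give consistency of both factors of the sandwich estimator. ∎
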